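# Distributed $\mathcal H_\infty$ Control under Quadratic Invariance: A Complexity Dichotomy via Convex Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic invariance makes distributed $\mathcal H_\infty$ control convex, but the convex problem is infinite dimensional. We determine exactly which information patterns allow it to be solved efficiently to high accuracy. We consider sparsity constraints, linear time-invariant controllers, and stable discrete time plants that satisfy the usual rank conditions. Call a pattern *paired* if each of its information sets is incomparable, under inclusion, with at most one other.

For a fixed paired pattern, every quadratically invariant plant with $n$ states and condition number $\kappa$ has an $\epsilon$-optimal controller of order $O(n\log^2(\kappa/\epsilon))$. A semidefinite program finds the optimal cost to accuracy $\epsilon$ in time polynomial in the data size and $\log(\kappa/\epsilon)$. For every other pattern this computation is NP-hard, and the required order can be a fixed power of $\kappa/\epsilon$, even for plants with one state. We extend the classification to any number of $\mathcal H_\infty$ objectives.

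## 1 Introduction

This paper asks when the convex parameterization of a distributed control problem can be made finite dimensional and small. For $\mathcal H_\infty$ control of stable plants, the answer is a simple combinatorial property of the information pattern.

Consider the system

$$x^+=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w,\tag{1}$$

where $x\in\mathbb R^n$ is the state, $w$ the disturbance, and $z$ the performance output. The input $u=(u_1,\dots,u_r)$ is divided among $r$ agents, and the measurement $y=(y_1,\dots,y_s)$ among $s$ sensors. The blocks may have any dimensions. Agent $i$ reads the sensors in a nonempty set $I_i\subseteq\{1,\dots,s\}$, and $\mathcal I=(I_1,\dots,I_r)$ is the *information pattern*.

Let $\mathcal S$ be the set of causal real rational transfer matrices $K$ with $K_{ij}=0$ for $j\notin I_i$. Let $\mathcal L(K)$ be the $\mathcal H_\infty$ norm from $w$ to $z$ under $u=Ky$. We study

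$$\gamma^*=\inf_K\ \mathcal L(K),\quad\text{s.t. } K\in\mathcal S,\ K\text{ stabilizes (1)}.\tag{2}$$

**Convex parameterization.** Sun and Fazel [1] showed that a convex parameterization gives a Łojasiewicz inequality for the cost as a function of the policy. This unifies earlier results on LQR [3] and finite horizon distributed LQ control [4]. The approach has since been developed for mixed and nonsmooth robust control [5,6]. Their theorems need a finite dimensional convex problem. They leave open what happens when the convex variable is a transfer function and must be truncated [1, Appendix D]. Under quadratic invariance (QI) [2], problem (2) is of this kind.

**Positive results.** With an $\mathcal H_2$ cost, QI sparsity constraints can be removed by vectorization [2]. With an $\mathcal H_\infty$ cost, the general method searches over growing subspaces of Youla parameters [7,8].

The closest work to ours is Scherer's exact solution for *nested* patterns, where the sets $I_i$ form a chain [9]. It uses linear matrix inequalities (LMIs) and yields controllers of order at most $rn$. That paper names general posets, QI patterns and multi-objective control as directions still to be explored. An LMI solution is also known for delay patterns in which all information is eventually shared [10].

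**Negative results.** Megretski showed that optimal structured $\mathcal H_\infty$ controllers need not be rational [11]. This does not limit how well they can be approximated. The familiar hardness results for decentralized control and static output feedback [12,13] concern nonconvex problems.

**Motivation:** QI is commonly treated as the boundary of tractability. We ask whether it is, and if not, where between nested patterns and general QI patterns the boundary lies.

**Contributions:** We locate the boundary for stable plants with the usual rank conditions.

- If each information set is incomparable with at most one other, we construct a convex parameterization whose size is polylogarithmic in $1/\epsilon$. This covers any two agents, and also the fork and diamond networks.
- Every remaining pattern is NP-hard at high accuracy and can require controllers of exponential order, even when the cost is convex in $K$ itself.
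- We give the corresponding classification for several $\mathcal H_\infty$ objectives.

**Outline:** Sec. 2 reviews the Youla parameterization and Sec. 3 states the main result. Sec. 4 lists examples, Sec. 5 treats several objectives, and Sec. 6 sketches the proof. Full proofs are in the appendices.

## 2 Review of convex parameterization for distributed control

We write $\lambda$ for the unit delay, so a stable transfer matrix has no poles in $|\lambda|\le1$. The *order* of a transfer matrix is its McMillan degree. Matrix norms are operator norms, and $\operatorname{He}H=(H+H^*)/2$.

Let $P_{ij}(\lambda)=D_{ij}+\lambda C_i(I-\lambda A)^{-1}B_j$, with $D_{22}=0$. The set $\mathcal S$ is QI if $KP_{22}K\in\mathcal S$ for all $K\in\mathcal S$.

Suppose that $A$ is stable and $\mathcal S$ is QI. By [2], the map $Q=K(I-P_{22}K)^{-1}$ is a bijection from stabilizing $K\in\mathcal S$ to stable $Q\in\mathcal S$, and

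$$\mathcal L(K)=\|P_{11}+P_{12}QP_{21}\|_\infty .\tag{3}$$

The order of $K$ is at most $n$ plus the order of $Q$. If $P_{22}=0$, every pattern is QI and $Q=K$.

The right side of (3) is convex in $Q$. However, convexity gives no bound on the order of a good $Q$.

## 3 Main result

We make two assumptions on the plant.

**Assumption 1.** *The set $\mathcal S$ is QI under $P_{22}$.*

**Assumption 2.** *For a given $\kappa\ge2$, we have $\|A\|\le1-1/\kappa$, and the other matrices in (1) have norm at most $\kappa$. On the unit circle, $P_{12}^*P_{12}\succeq\kappa^{-2}I$ and $P_{21}P_{21}^*\succeq\kappa^{-2}I$.*

After a change of state coordinates, Assumption 2 holds for some $\kappa$ whenever the plant is stable and, on the unit circle, $P_{12}$ has full column rank and $P_{21}$ has full row rank.

**Definition 1.** Two sets are *incomparable* if neither contains the other. The pattern $\mathcal I$ is *paired* if, after repeated sets are removed, each $I_i$ is incomparable with at most one other set of the pattern.

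**Theorem 1.** *Fix an information pattern $\mathcal I$. Consider plants with $n\ge1$ states that satisfy Assumptions 1, 2, and let $0<\epsilon\le1/2$.*

1. *If $\mathcal I$ is paired, then:*

   *(a) There is a stabilizing $K\in\mathcal S$ of order $O(rn\log^2(s\kappa/\epsilon))$ with $\mathcal L(K)\le\gamma^*+\epsilon$. The implied constant is absolute.*

   *(b) For rational data, $\gamma^*$ can be computed to within $\epsilon$ by one semidefinite program, in time polynomial in the bit size of the data and $\log(\kappa/\epsilon)$.*

2. *If $\mathcal I$ is not paired, then already for plants with $n=1$ and $P_{22}=0$:*

   *(a) For every $k\ge1$ there are a plant with $k^{O(1)}$ inputs and outputs and an accuracy $\epsilon$, with $\kappa/\epsilon\le2^{O(k)}$, such that every stabilizing $K\in\mathcal S$ with $\mathcal L(K)\le\gamma^*+\epsilon$ has order at least $2^k$.*

   *(b) Computing $\gamma^*$ to within $\epsilon$ is NP-hard when the plant, $\kappa$ and $\epsilon$ are given in binary.*

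**Remark 1.** The order bounds separate the two classes unconditionally. The order is polylogarithmic in $\kappa/\epsilon$ in one class and can be $(\kappa/\epsilon)^{\Omega(1)}$ in the other.

**Remark 2.** Part 2 uses exponentially large $\kappa/\epsilon$. It does not exclude algorithms that are polynomial in $\kappa/\epsilon$. The algorithm in part 1 uses the plant model.

## 4 Control problems covered by the main theorem

### 4.1 Small networks

| Network | Information sets | Class |
|---|---|---|
| Any two agents | arbitrary | polynomial |
| Leader with two followers | $\{1\},\{1,2\},\{1,3\}$ | polynomial |
| Diamond | $\{1\},\{1,2\},\{1,3\},\{1,2,3,4\}$ | polynomial |
| Three neighbors on a line | $\{1,2\},\{1,2,3\},\{2,3\}$ | polynomial |
| Three isolated agents | $\{1\},\{2\},\{3\}$ | hard |
| Nested pair and a bystander | $\{1\},\{1,2\},\{3\}$ | hard |
| Leader with three followers | $\{1\},\{1,2\},\{1,3\},\{1,4\}$ | hard |
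| Four neighbors on a line | $\{1,2\},\{1,2,3\},\{2,3,4\},\{3,4\}$ | hard |

The number of agents does not decide the class. Consider a platoon with two lanes, in which each vehicle reads its own sensor and those of all rows ahead. It is paired at every length.

### 4.2 Finite dimensional policy classes

For paired patterns, policies of polylogarithmic order lose at most $\epsilon$. Lemma 2 below maps every feasible point of our convex program to such a policy.

For any other pattern, take the plants in part 2(a) and any policy class of order less than $2^k$. A minimizer over the class has no feasible descent direction, yet its cost exceeds $\gamma^*+\epsilon$. A Łojasiewicz inequality as in [1], measured against $\gamma^*$, therefore fails at that point, although $\mathcal L$ is convex on the space of transfer functions.

## 5 Multi-objective synthesis

Let the plant have $p$ performance channels $w_l\to z_l$, each satisfying Assumption 2. Let $\mathcal L(K)$ be the largest of their $\mathcal H_\infty$ norms. The standard LMI method imposes a common Lyapunov matrix and gives an upper bound [14]. Here we keep the actual norms.

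**Theorem 2.** *Fix $\mathcal I$ and $p$, under the assumptions of Theorem 1. The conclusions of part 1 hold in two cases:*

1. *$p=1$ and $\mathcal I$ is paired;*
2. *$p=2$ and all sets $I_i$ are equal.*

*In every other case the conclusions of part 2 hold.*

In particular, two nested agents with two objectives already give a hard problem. The proof is in Appendix C.

## 6 Proof sketch

Give the state space of a controller the inner product of a closed loop storage function. Let $\mathcal X_i$ be the part of this space driven by sensors that agent $i$ cannot read. An operator $R$ can be inserted into the state update without breaking the pattern, provided it preserves every $\mathcal X_i$. It also preserves performance if it is almost a contraction and fixes $O(n)$ particular vectors. If $R$ has low rank, it reduces the order.

For a paired pattern, the subspaces $\mathcal X_i$ split into orthogonal pieces of dimension at most two, each described by an angle. This uses the classical geometry of two subspaces [15]. We build $R$ from polynomials in the cotangent of the angle, with exponential weights in the style of Combes and Thomas [17]. Only $O(\log^2(\kappa/\epsilon))$ matrix moments then matter, and the synthesis conditions are linear in them. Using inner products of test vectors as variables is familiar from noncommutative polynomial optimization [18].

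For a pattern that is not paired, we encode an arbitrary matrix inequality with stable unknowns. One step uses a standard rigid system of four subspaces [19]. Such inequalities can force repeated squaring of the delay, after which we use sparse polynomials in the spirit of Plaisted [20].

The dichotomy parallels a known one in operator theory. Pairs of subspaces can be classified up to unitary equivalence, while the problem for triples is wild even when two of them are nested [16].

We leave open unstable plants and general delay constraints. We also do not know whether policy gradient, without a model, can match part 1.

## A Proof of Theorem 1 for paired patterns

### A.1 The convex parameterization

Let $M=\lceil s\kappa/\epsilon\rceil$. Exponents in $M^{O(1)}$ are absolute. Put $\rho=1-M^{-c}$ and $\beta=\lceil c'\log M\rceil$, where the absolute integers $c$ and then $c'$ are chosen large in Lemma 3. In particular, $\rho^2\ge1-1/\kappa$. Let $k\ge2$ be the least integer such that

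$$\sigma:=(1-4^{1-k})^{-1}\quad\text{satisfies}\quad\sigma^2\rho<1.$$

Then $k=O(\log M)$.

**Levels.** Group the distinct information sets into incomparable pairs and remaining singletons. A set comparable with both members of a pair either contains both or is contained in both. So these groups are totally ordered by inclusion. We call them *levels*, with smaller sets at lower levels.

**Types.** A *type* $\alpha$ is a list $(\ell_1^\alpha,\dots,\ell_r^\alpha)$ of subspaces of $\mathbb R^2$. Each level contributes the following types.

- Agents at lower levels receive $\mathbb R^2$, and agents at higher levels receive $0$.
- If the level is a singleton, its agents receive $0$.
- If the level is a pair, its two sets receive one of

$$(0,0),\quad(\mathbb R^2,0),\quad(0,\mathbb R^2),\quad\big(\operatorname{span}(1,0),\ \operatorname{span}(\theta_e,1)\big),$$

where $\theta_e=(21/20)^e-1$ and $0\le e<\beta$.

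We add one type in which every agent receives $\mathbb R^2$. There are $O(r\log M)$ types.

**Test functions.** For $t\in[0,1]$, put

$$N=\frac1{20}\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad d(t)=1+\frac t{20},\qquad S(t)=I+tN.$$

Since $N^2=N/20$, we have $S^{-1}=I-(t/d)N$.

Let $\mathcal P$ consist of the families $f=(f_{\alpha,1},f_{\alpha,2})_\alpha$ of $\mathbb R^{4n}$-valued polynomials of degree at most $k+2$. Matrices of size $2\times2$ act on the second index. Note that

$$\dim\mathcal P=O(rn\log^2M).$$

Let $\mathcal K_j$ be the space of products $d\cdot f$, where $f$ is an $\mathbb R^{4n}$-valued polynomial of degree at most $j$. Define subspaces of $\mathcal P$ by

$$\mathcal P_i=\bigoplus_\alpha S(\mathcal K_k\otimes\ell_i^\alpha),\qquad\mathcal P_i'=\bigoplus_\alpha S^{-\top}\big(\mathcal K_k\otimes(\ell_i^\alpha)^\perp\big).$$

Define fixed maps $F,G:\mathbb R^n\to\mathcal P$ whose components in every type are

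$$Fx=d^2\big((x,0,0,0),(0,0,x,0)\big),\qquad Gx=d^2\big((0,x,0,0),(0,0,0,x)\big).$$

**Variables.** For each type we take the moments of degrees $0,\dots,2k+4$ of a positive semidefinite $4n\times4n$ matrix measure $\mu_\alpha$ on $[0,1]$.

By the matrix moment theorem [21], symmetric matrices $m_0,\dots,m_{2k+4}$ are such moments if and only if

$$[m_{i+j}]_{i,j=0}^{k+2}\succeq0,\qquad[m_{i+j+1}-m_{i+j+2}]_{i,j=0}^{k+1}\succeq0.\tag{4}$$

By Carathéodory's theorem, the measure can be chosen with finite support. The moments determine a semidefinite inner product on $\mathcal P$ and a map $E:\mathcal P\to\mathbb R^n$ through

$$\langle f,g\rangle=\sum_\alpha\sum_{j=1}^2\int f_{\alpha,j}^\top\,\mathrm d\mu_\alpha\,g_{\alpha,j},\qquad x^\top Ef=\langle Gx,f\rangle.$$

Both are linear in the moments.

The other variables are:

- bilinear forms $\mathcal A(v,\xi)$ and $\mathcal B(v,y)$, where $v,\xi\in\mathcal P$ and $y$ is a measurement vector;
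- a linear map $\mathcal C$ from $\mathcal P$ to the input space, and a constant matrix $\mathcal D\in\mathcal S$;
- an $n\times n$ matrix $Z\succeq0$ and a number $\gamma\ge\epsilon/2$.

**Constraints.** We minimize $\gamma$ subject to (4) and three further conditions.

First, for each $i$, all $\xi\in\mathcal P_i$, $v\in\mathcal P_i'$, and all $y$ supported outside $I_i$,

$$\mathcal A(v,\xi)=0,\qquad\mathcal B(v,y)=0,\qquad(\mathcal C\xi)_i=0.\tag{5}$$

Second, for all $x,\xi,y$,

$$\mathcal A(Gx,\xi)+\mathcal B(Gx,y)=x^\top\big(AE\xi+B_2(\mathcal C\xi+\mathcal Dy)\big).\tag{6}$$

For the third, write

$$x^+=Ax+B_1w,\quad y=C_2x+D_{21}w,\quad z=C_1(x+E\xi)+D_{11}w+D_{12}(\mathcal C\xi+\mathcal Dy).\tag{7}$$

From now on $x$ and $y$ denote the parts of the state and measurement caused by $w$, so $y$ is the input of $Q$. For all $\xi,v\in\mathcal P$ and all vectors $x,w,\zeta$, we require

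$$\begin{aligned}&\rho^{-2}\Big[2\mathcal A(v,\xi)+2\mathcal B(v,y)+2\langle v,Fx^+\rangle-\|v\|^2+(x^+)^\top Zx^+\Big]+2\zeta^\top z-\gamma\|\zeta\|^2\\&\qquad\le\|\xi+Fx\|^2+x^\top Zx+\gamma\|w\|^2.\end{aligned}\tag{8}$$

Conditions (5) and (6) are linear equations. Condition (8) asks that a quadratic form, with coefficients affine in the variables, be nonnegative. So this is a semidefinite program (SDP) of polynomial size.

### A.2 A low rank operator

Given finitely supported measures, define

$$\mathcal X=\bigoplus_\alpha L^2(\mu_\alpha)\otimes\mathbb R^2,\qquad\mathcal X_i=\bigoplus_\alpha S\big(L^2(\mu_\alpha)\otimes\ell_i^\alpha\big).$$

We identify test functions with their images in $\mathcal X$.

**Lemma 1.** *There is an operator $R$ on $\mathcal X$ with $\|R\|\le\sigma$ such that $R$ and $R^*$ take values in $\mathcal P$, both fix the ranges of $F$ and $G$, and*

$$R\mathcal X_i\subseteq\mathcal P_i,\qquad R^*\mathcal X_i^\perp\subseteq\mathcal P_i'\qquad\text{for all }i.$$

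*Proof.* It suffices to treat one type. Decompose $L^2(\mu_\alpha)$ orthogonally into

$$\mathcal K_0,\quad\mathcal K_1\ominus\mathcal K_0,\quad\dots,\quad\mathcal K_k\ominus\mathcal K_{k-1},\quad\mathcal K_k^\perp,$$

indexed by $j=0,\dots,k+1$. Let $W$ multiply the $j$-th summand by $2^{\max(j,2)-k-1}$. Then $0\prec W\preceq I$. The operator $I-W^2$ has range in $\mathcal K_k$ and equals $\sigma^{-1}I$ on $\mathcal K_2$.

Let $T$ be multiplication by $t$. It is a symmetric contraction with $T\mathcal K_j\subseteq\mathcal K_{j+1}$, so it is block tridiagonal. Each of its three block diagonals has norm at most one. Conjugation by $W$ scales one of them by factors of at most two, and the others by factors of at most one. Hence $\|W^{\mp1}TW^{\pm1}\|\le4$.

We also write $W$ for $W\otimes I_2$. Since $\|N\|<1/12$,

$$W^{-1}SW=I+N_1,\qquad WSW^{-1}=I+N_2,\qquad\|N_1\|,\|N_2\|\le1/3.$$

So $Y=(I+N_1)(I+N_2)^{-1}$ satisfies $\|I-Y\|\le1$. Define $R=\sigma S(I-W^2)S^{-1}$. Then

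$$\sigma^{-1}R=I-WYW=\begin{bmatrix}\sqrt{I-W^2}\\W\end{bmatrix}^*\begin{bmatrix}I&0\\0&I-Y\end{bmatrix}\begin{bmatrix}\sqrt{I-W^2}\\W\end{bmatrix}.$$

The right factor is an isometry, so $\|R\|\le\sigma$.

Both $S^{-1}$ and $S^\top$ send the ranges of $F$ and $G$ into $\mathcal K_2\otimes\mathbb R^2$. So $R$ and $R^*$ fix these ranges. The inclusions follow from the range of $I-W^2$ and from the identity $\mathcal X_i^\perp=S^{-\top}(L^2(\mu_\alpha)\otimes(\ell_i^\alpha)^\perp)$ within each type. □

### A.3 From the convex problem to a controller

**Lemma 2.** *Every feasible point of the SDP gives a stable $Q\in\mathcal S$, of order at most $\dim\mathcal P$, whose cost (3) is at most $\gamma$.*

*Proof.* Choose finitely supported measures with the given moments. We first check that the forms vanish on null vectors. By Assumption 2, $[C_2\ D_{21}]$ has full row rank, and $B_2$ and $D_{12}$ have no common nonzero kernel vector.

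- If $\|v\|=0$, scaling $v$ in (8) gives $\mathcal A(v,\cdot)=0$ and $\mathcal B(v,\cdot)=0$.
- If $\|\xi\|=0$, then $E\xi=0$. Scaling $\xi$ in (8) gives $\mathcal A(\cdot,\xi)=0$ and $D_{12}\mathcal C\xi=0$. Then (6) gives $B_2\mathcal C\xi=0$, so $\mathcal C\xi=0$.

Thus $\mathcal A$ and $\mathcal B$ are represented by operators $\hat A,\hat B$ with values in the image of $\mathcal P$ in $\mathcal X$. Define $Q$ by

$$\xi^+=R(\hat AR\xi+\hat By),\qquad u=\mathcal CR\xi+\mathcal Dy.\tag{9}$$

Its order is at most $\operatorname{rank}R\le\dim\mathcal P$.

**Pattern.** Let $\xi\in\mathcal X_i$, and let $y$ be supported outside $I_i$. For $v\in\mathcal X_i^\perp$, Lemma 1 and (5) give

$$\langle v,\xi^+\rangle=\mathcal A(R^*v,R\xi)+\mathcal B(R^*v,y)=0,\qquad u_i=0.$$

By induction on time, sensors outside $I_i$ never affect $u_i$. So $Q\in\mathcal S$.

**Closed loop.** Extend $E$ to $\mathcal X$ as $G^*$. Then $ER=E$, and (6) gives $E\xi^+=AE\xi+B_2u$. Hence $E\xi$ is the state of $P_{12}$. The closed loop output is therefore $z$ from (7), evaluated at $R\xi$.

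**Performance.** Put $V(x,\xi)=\|\xi+Fx\|^2+x^\top Zx$. Since $RF=F$, we have $V(x,R\xi)\le\sigma^2V(x,\xi)$. Apply (8) at $R\xi$ and maximize over $v$ and $\zeta$:

$$\rho^{-2}V(x^+,\hat AR\xi+\hat By)+\gamma^{-1}\|z\|^2\le V(x,R\xi)+\gamma\|w\|^2.$$

It follows that

$$(\rho\sigma)^{-2}V(x^+,\xi^+)+\gamma^{-1}\|z\|^2\le\sigma^2V(x,\xi)+\gamma\|w\|^2.$$

For $x=w=0$ this gives $\|\xi^+\|\le\rho\sigma^2\|\xi\|$, so $Q$ is stable. Since $(\rho\sigma)^{-2}>\sigma^2$, summing over time from the zero state bounds the gain by $\gamma$. □

### A.4 From a controller to the convex problem

**Lemma 3.** *For suitable $c,c'$, the SDP has a feasible point with $\gamma=\gamma^*+3\epsilon/4$. Its entries in the monomial basis are at most $M^{O(1)}$ in absolute value.*

*Proof.* Choose a stable $Q\in\mathcal S$ with cost at most $\gamma^*+\epsilon/4$. Assumption 2 gives $\gamma^*\le\|P_{11}\|_\infty\le2\kappa^3$, and hence $\|Q\|_\infty<5\kappa^5$.

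**Step 1: a realization.** Realize each block column $j$ of $Q$ separately, with outputs only to the agents that read sensor $j$. By the bounded real lemma, we may take a realization of this column divided by $5\kappa^5$ whose system matrix is a contraction.

Multiply the state updates by $\rho^2$, which replaces $Q(\lambda)$ by $Q(\rho^2\lambda)$. To column $j$, with output $u^{(j)}$, append a state $\hat x_j$ satisfying $\hat x_j^+=A\hat x_j+B_2u^{(j)}$.

Let $\xi\in\mathcal X$ collect all these states, and write

$$\xi^+=A_c\xi+B_cy,\qquad u=C_c\xi+D_cy,\qquad E_c\xi=\sum_j\hat x_j.$$

Then $E_c\xi^+=AE_c\xi+B_2u$.

In this proof, $\mathcal X_i$ denotes the coordinate subspace of the columns $j\notin I_i$. It is invariant under $A_c$, contains $B_cy$ for $y$ supported outside $I_i$, and does not affect $u_i$.

**Step 2: a storage function.** Form the closed loop with state $\chi=(x,\xi)$, and divide its state update by $\rho$. The resulting transfer matrix is

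$$P_{11}(\lambda/\rho)+P_{12}(\lambda/\rho)\,Q(\rho\lambda)\,P_{21}(\lambda/\rho).$$

It differs from the original closed loop at $\rho\lambda$ by at most $(1-\rho)\kappa^{O(1)}$. Choose $c$ so that this is at most $\epsilon/4$. By the maximum principle, the scaled system has gain at most $\gamma-\epsilon/4$.

Its state matrix is block triangular with three diagonal blocks, each of norm at most $\rho$. All other blocks have norm $M^{O(1)}$. So the norms of its powers sum to $M^{O(1)}$.

For a small $\nu=M^{-O(1)}$, consider the following sum along the scaled system:

$$\sum_{\text{time}}\big(\gamma^{-1}\|z\|^2+\nu\|\chi\|^2-\gamma\|w\|^2\big).$$

From the zero initial state it is at most $-(\epsilon/8)\|w\|_{\ell^2}^2$. Its supremum over $w\in\ell^2$ is therefore a quadratic form $V$ in the initial state, with

$$\nu\|\chi\|^2\le V(\chi)\le M^{O(1)}\|\chi\|^2.$$

Separating the first time step gives, for the unscaled update,

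$$\rho^{-2}V(\chi^+)+\gamma^{-1}\|z\|^2\le V(\chi)+\gamma\|w\|^2.\tag{10}$$

Give $\mathcal X$ the norm $\|\xi\|^2=V(0,\xi)$. Completing the square, write $V(x,\xi)=\|\xi+F_cx\|^2+x^\top Zx$. All operators introduced so far have norm $M^{O(1)}$.

**Step 3: decomposition into types.** We use the new inner product. At level $g$, let $\mathcal X',\mathcal X''$ be the two subspaces $\mathcal X_i$, taken equal for a singleton. Put $\mathcal G_g=\mathcal X'\cap\mathcal X''$ and $\mathcal G_0=\mathcal X$.

Larger information sets have smaller subspaces, so the $\mathcal G_g$ decrease. The last one lies in every $\mathcal X_i$. The layer $\mathcal G_{g-1}\ominus\mathcal G_g$ lies in all subspaces of lower levels and is orthogonal to all subspaces of higher levels.

Apply the principal angle decomposition [15] to $\mathcal X'$ and $\mathcal X''$ within this layer. It splits the layer orthogonally into two kinds of pieces:

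- lines that are orthogonal to both subspaces, or lie in one and are orthogonal to the other;
- planes with orthonormal coordinates in which $\mathcal X'=\operatorname{span}(1,0)$ and $\mathcal X''=\operatorname{span}(\theta,1)$, where $\theta\ge0$.

For $v\in\mathcal X''$, the Euclidean distances to $\mathcal X'$ and to $\mathcal G_g$ are equal, because these are coordinate subspaces. In the new norm the two distances differ by a factor $M^{O(1)}$. Hence $\theta\le M^{O(1)}$, and we choose $c'$ so that $\theta<\theta_\beta$ always holds.

If $\theta_e\le\theta<\theta_{e+1}$, put $t=20(\theta-\theta_e)/(\theta_e+1)\in[0,1]$. Then $S(t)$ preserves $\operatorname{span}(1,0)$ and sends $(\theta_e,1)$ to $(\theta,1)$.

Split the last $\mathcal G_g$ into orthogonal lines as well. Enlarge each line to a plane by adding an unused state, which belongs to the same subspaces $\mathcal X_i$, and set $t=0$ there. Extending all system matrices by zero preserves (10) and the properties in Step 1.

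Collecting the planes of each type gives

$$\mathcal X=\bigoplus_\alpha\mathcal M_\alpha\otimes\mathbb R^2,\qquad\mathcal X_i=\bigoplus_\alpha(I+T_\alpha\otimes N)(\mathcal M_\alpha\otimes\ell_i^\alpha),$$

where $T_\alpha$ is diagonal with entries in $[0,1]$.

**Step 4: the moments.** The map $[F_c\ E_c^*]:\mathbb R^{2n}\to\mathcal X$ has two components $b_1,b_2:\mathbb R^{2n}\to\mathcal M_\alpha$ in type $\alpha$. Let $\Pi_t$ be the spectral projections of $T_\alpha$, and set

$$a=d(T_\alpha)^{-2}[b_1\ b_2],\qquad\mu_\alpha(\{t\})=a^*\Pi_ta,\qquad\iota f=\sum_t\Pi_t\,a\,f(t).$$

Applied componentwise, $\iota:\mathcal P\to\mathcal X$ preserves inner products. It satisfies

$$\iota F=F_c,\qquad\iota G=E_c^*,\qquad\iota\mathcal P_i\subseteq\mathcal X_i,\qquad\iota\mathcal P_i'\subseteq\mathcal X_i^\perp.$$

Define

$$\mathcal A(v,\xi)=\langle\iota v,A_c\iota\xi\rangle,\qquad\mathcal B(v,y)=\langle\iota v,B_cy\rangle,\qquad\mathcal C=C_c\iota,\qquad\mathcal D=D_c.$$

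Step 1 gives (5) and (6). Maximizing the left side of (8) over $\zeta$ and over all of $\mathcal X$ in place of $\iota v$ gives the left side of (10). So (8) holds. The bound on the entries follows from Step 2. □

### A.5 Order and running time

Lemmas 2, 3 and Sec. 2 prove part 1(a). They also place the value of the SDP in $[\gamma^*,\gamma^*+3\epsilon/4]$.

For part 1(b) we use the ellipsoid method [22]. It optimizes over a rational spectrahedron in polynomial time, given an outer ball and an inner ball within the affine constraints. The time depends polynomially on the logarithms of their radii and of the accuracy.

To find the inner ball, let each $\mu_\alpha$ be Lebesgue measure times the identity, and take

$$\mathcal A(v,\xi)=\langle v,\hat A\xi\rangle,\qquad\mathcal B=0,\quad\mathcal C=0,\quad\mathcal D=0,\qquad Z=I,$$

where $\hat A=I_4\otimes A$ acts on the values of the test functions.

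Then (4) is strict. Condition (5) holds because $\hat A$ commutes with $S$ and acts trivially on the factor $\mathbb R^2$. Condition (6) holds because $\hat A^*G=GA^\top$.

Since $\hat AF=FA$, the vector $\eta=\xi+Fx$ has update $\eta^+=\hat A\eta+FB_1w$. Both $A/\rho$ and $\hat A/\rho$ have norm at most $\rho$. So (8) is strict when $\gamma$ is a sufficiently large fixed power of $rM$.

This point is rational with polynomial bit size. Its strict LMIs therefore have eigenvalues at least $2^{-\mathrm{poly}}$, which gives the inner ball. We restrict to a ball of radius $2^{\mathrm{poly}}$ that also contains the point of Lemma 3, and solve to accuracy $\epsilon/4$. This proves part 1. □

## B Proof of Theorem 1 for the remaining patterns

### B.1 Encoding a matrix inequality

Consider an $m\times m$ matrix

$$H(q)=H_0+\lambda H_0'+\sum_{l=1}^gq_lH_l,$$

where $q=(q_1,\dots,q_g)^\top$ is stable and real rational. The coefficient matrices are rational, and $H_0'$ has rank one. Let $\Gamma\ge2$ be an integer that bounds $m$, $g$, and the sum of the norms of the coefficient matrices.

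**Lemma 4.** *Fix a pattern that is not paired, and let $0<\delta<1$ be rational. Put $\epsilon=\delta^2/(400\Gamma^2)$. In polynomial time one can construct a plant with one state, $P_{22}=0$, dimensions polynomial in $m,g$, and $\kappa\le(\Gamma/\delta)^{O(1)}$, such that:*

1. *If $\operatorname{He}H(q)\succeq0$ on the unit circle for some $q$ with all $\|q_l\|_\infty\le1$, then $\gamma^*\le1+2\epsilon$.*
2. *If $\mathcal L(K)\le1+5\epsilon$ for a stable $K\in\mathcal S$, then $\operatorname{He}H(q)\succeq-\delta I$ on the unit circle for some $q$ whose entries are constant linear combinations of entries of $K$.*

*Proof.* Put $\eta=\delta/(20\Gamma^2)$, and start from the cost $\|I-\eta H(q)\|_\infty$. For $q$ as in item 1, this cost is at most $1+\eta^2\Gamma^2=1+\epsilon$. Conversely, a cost of at most $1+6\epsilon$ implies $\operatorname{He}H(q)\succeq-(6\epsilon/\eta)I\succeq-\delta I$.

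We transform this problem six times. Each new problem has a structured unknown $X$ and channels $A(\lambda)+UXV$, with $U,V$ constant. Its cost is the largest channel norm. Each transformation comes with two constant linear maps:

- The *forward* map sends the current image of the $q$ in item 1 to a new unknown.
- The *backward* map sends any new unknown of cost at most two to an old unknown.

Each map will increase the cost by at most $\epsilon/6$, which proves items 1 and 2.

Call a number *moderate* if it lies between $(\Gamma/\delta)^{-O(1)}$ and $(\Gamma/\delta)^{O(1)}$. Each step has its own integer weight $t$. Its errors are $1/t$ times a moderate number determined beforehand, and we call such errors *small*. So a moderate $t$ suffices at every step.

**Step 1: five channels.** Let

$$Z=\begin{bmatrix}Z'&Z_{12}\\Z_{21}&Z''\end{bmatrix},$$

where $Z'$ and $Z''$ are arrays of size $m\times m$ and $(m+1)\times(m+1)$, with entries that are columns of length $g$. Let $J_0=\left[\begin{smallmatrix}I_m\\0\end{smallmatrix}\right]$ and $J_1=\left[\begin{smallmatrix}0\\I_m\end{smallmatrix}\right]$, each with $m+1$ rows. The first four channels are

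$$tZ_{12},\qquad tZ_{21},\qquad t\begin{bmatrix}-J_e\otimes I_g&I\end{bmatrix}Z\begin{bmatrix}I_m\\J_e\end{bmatrix}\quad(e=0,1).$$

They vanish at the forward image $Z=I\otimes q$.

If they have norm at most two, then up to small errors, for $i,j\le m$,

$$Z''_{ij}=Z'_{ij}=Z''_{i+1,j+1},\qquad Z''_{m+1,j}=Z''_{1,j+1}=0.$$

So $Z''$ is nearly constant along its diagonals and nearly zero off the main one. Hence $Z'-I_m\otimes q$ is small, where $q=Z'_{11}$ is the backward image.

Let $U$ have $j$-th block column $[H_1e_j,\dots,H_ge_j]$. Then $U(I_m\otimes q)=\sum_lq_lH_l$. The fifth channel is $I-\eta(H_0+\lambda H_0'+UZ')$.

**Step 2: padding.** Replace the data $(A,U,V)$ of each channel by

$$\begin{bmatrix}A&0\\0&0\end{bmatrix},\qquad\begin{bmatrix}U\\I/t\end{bmatrix},\qquad\begin{bmatrix}V&I/t\end{bmatrix}.$$

Both maps are the identity. Each old channel is a submatrix of the new one, and the forward error is small.

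Denote the padded channels by $A_j+U_jZV_j$. Now $U_j$ is injective and $V_j$ is surjective, with moderate singular values.

**Step 3: two channels and a triangular unknown.** Let $Y$ be a $5\times5$ array of blocks shaped like $Z$. We require the first four blocks of its last column to vanish. Thus $Y$ is lower triangular for the partition $5=4+1$.

Fix an invertible rational $5\times5$ matrix $\Theta$ whose last column is all ones, and put $X=(\Theta\otimes I)Y(\Theta^{-1}\otimes I)$. The zero blocks of $Y$ make every block row of $X$ sum to $Y_{55}$.

Take two channels whose $(i,j)$ blocks are

$$\mathbf 1_{i=j}A_j+t^{i-j}U_iX_{ij}V_j\qquad\text{and}\qquad t^{j-i}X_{ij}/t_0.\tag{11}$$

The forward image is $Y=X=I_5\otimes Z$. We first choose a moderate $t_0$ so that the second channel has norm at most $\epsilon/6$ there.

If both channels have norm at most two, the first makes $X_{ij}$ small for $i>j$, and the second does so for $i<j$. So each $X_{jj}$ is close to the backward image $Z=Y_{55}$. The diagonal blocks of the first channel then bound the five old channels, up to a small error.

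Write the channels (11) as $A^1+U^1YV^1$ and $A^2+U^2YV^2$, with $A^2=0$. Again the left factors are injective and the right factors are surjective, with moderate singular values.

**Step 4: one channel and three agents.** Add an unstructured unknown $Y'$ of the same size as $Y$. Put $\bar Y=(Y+Y')/2$ and $\Delta=(Y-Y')/2$. Take the single channel

$$\begin{bmatrix}A^1+U^1\bar YV^1&t\,U^1\Delta V^2\\t^{-1}U^2\Delta V^1&A^2+U^2\bar YV^2\end{bmatrix}.\tag{12}$$

It equals $\operatorname{diag}(A^1,A^2)+\mathbf U\operatorname{diag}(Y,Y')\mathbf V$, where

$$\mathbf U=\begin{bmatrix}tU^1&tU^1\\U^2&-U^2\end{bmatrix},\qquad\mathbf V=\frac12\begin{bmatrix}V^1/t&V^2\\V^1/t&-V^2\end{bmatrix}.$$

The forward image has $Y'=Y$. Conversely, a bound on the upper right block makes $\Delta$ small. The diagonal blocks then bound the old cost of $Y$, up to a small error.

The matrix $\mathbf U$ is injective with moderate singular values. The unknown $K^\circ=\operatorname{diag}(Y,Y')$ has the pattern

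$$\begin{bmatrix}*&0&0\\ *&*&0\\0&0&*\end{bmatrix}.\tag{13}$$

**Step 5: the given pattern.** Since $\mathcal I$ is not paired, there are agents $a,b,c$ such that $I_a\ne I_b$ and $I_c$ is incomparable with both. Name them so that $I_b\not\subseteq I_a$. These agents drive the three rows of (13), in that order.

Let $(v_1,v_2,v_3)=\mathbf Vw$. Consider the four permitted blocks

$$\pi=(i,h)\in\{(a,1),(b,1),(b,2),(c,3)\}.$$

For each $\pi$, fix $j_\pi\in I_i$. Give every sensor $j\in I_i$ a component

$$y_{\pi,j}=t\,w_{\pi,j}\quad(j\ne j_\pi),\qquad y_{\pi,j_\pi}=v_h-t\sum_{j\in I_i\setminus\{j_\pi\}}w_{\pi,j},$$

where the $w_{\pi,j}$ are new disturbances. Let $K_{\pi,j}$ be the block column of the controller that acts on $y_{\pi,j}$. Then

$$u=\sum_{\pi=(i,h)}K_{\pi,j_\pi}v_h+t\sum_\pi\sum_{j\ne j_\pi}(K_{\pi,j}-K_{\pi,j_\pi})w_{\pi,j}.\tag{14}$$

For the forward map, put $K^\circ_{ih}$ in row $i$ of every $K_{\pi,j}$, and zero in the other rows. This respects $\mathcal I$ and preserves the cost.

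Conversely, cost at most two makes all differences in (14) small, because $\mathbf U$ is injective. Suppose $I_i\not\subseteq I_{i'}$. Then row $i'$ of some $K_{\pi,j}$ vanishes, so row $i'$ of $K_{\pi,j_\pi}$ is small. Up to small errors, $K_{\pi,j_\pi}$ is therefore supported on rows $\{a,b\}$ if $i=a$, on row $b$ if $i=b$, and on row $c$ if $i=c$.

Thus the matrix that multiplies $(v_1,v_2,v_3)$ in (14) is close to the pattern (13). The backward map sets its forbidden blocks to zero.

**Step 6: the rank conditions.** Give each unused agent a scalar input with no effect, and each unused sensor a zero scalar measurement. Then pad as in Step 2.

The final $P_{12}$ and $P_{21}$ are constant, with full column and row rank and moderate singular values. The delay occurs only in $P_{11}$, with a coefficient of rank one. So the plant has one state, with $A=0$, and Assumption 2 holds with a moderate $\kappa$. □

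### B.2 Forcing long delays

Take integers $\nu_1=1,\nu_2,\dots,\nu_g$, where each later term is a sum $\nu_l=\nu_i+\nu_j$ of two earlier ones. Let $H(q)$ be block diagonal, with $l$-th block

$$\begin{bmatrix}1&2f&2q_l\\0&1&2f'\\0&0&1\end{bmatrix}.\tag{15}$$

Here $(f,f')=(\lambda,1)$ for $l=1$, and $(f,f')=(q_i,q_j)$ otherwise.

**Lemma 5.** *The choice $q_l=\lambda^{\nu_l}$ satisfies $\operatorname{He}H(q)\succeq0$. Conversely, if $\operatorname{He}H(q)\succeq-\delta I$ with $0<\delta<1$, then*

$$\|q_l-\lambda^{\nu_l}\|_{\mathcal H_2}^2\le4^{g+1}\delta\quad\text{for all }l.$$

*Proof.* Let $\nu,\nu'$ be the intended exponents of $f,f'$, and put $v=(\lambda^{\nu+\nu'},\lambda^{\nu'},1)^\top$. At the intended values, the Hermitian part of (15) is $vv^*$.

For the converse, let $e(f)$ be one minus the Taylor coefficient of $f$ at its intended exponent. Test the inequality on $(v_1,-2v_2,v_3)$ and average over the circle. This gives

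$$e(q_l)\le2e(f)+2e(f')+3\delta.$$

By induction, $e(q_l)\le(4^l-1)\delta$. A $2\times2$ principal minor gives $|q_l|\le1+\delta$. Hence

$$\|q_l-\lambda^{\nu_l}\|_{\mathcal H_2}^2\le2\delta+\delta^2+2e(q_l)\le4^{g+1}\delta.\qquad□$$

### B.3 The order lower bound

Take $g=k+2$, $\nu_l=2^{l-1}$ and $\delta=4^{-g-2}$. Lemma 4 gives a plant with $\kappa/\epsilon\le2^{O(k)}$ and $\gamma^*\le1+2\epsilon$.

Let $K$ be $\epsilon$-optimal, and put $\nu=2^{k+1}$. By Lemmas 4, 5, some linear combination $q_g$ of its entries satisfies $\|q_g-\lambda^\nu\|_{\mathcal H_2}^2\le1/4$.

Form the $\nu\times\nu$ Hankel matrix whose $(i,j)$ entry is the coefficient of $\lambda^{i+j-1}$ in $q_g$. Its squared Frobenius distance from the reversal permutation is at most $\nu/4$. So its rank is at least $3\nu/4\ge2^k$.

By the Cayley–Hamilton theorem, this rank is at most the order of $K$. This proves part 2(a). □

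### B.4 NP-hardness

We reduce from PARTITION. Given positive integers $\omega_1,\dots,\omega_h$, it asks whether $\sum_i\omega_i\varsigma_i=0$ for some signs $\varsigma_i\in\{\pm1\}$.

Let $\Omega=\sum_i\omega_i^2$, $L=32\Omega h$, and $u_i=\lambda^{L^i}$. On the unit circle, define

$$\phi(\lambda)=\Omega\sum_i(1-\operatorname{Re}u_i^2)+\Big|\sum_i\omega_iu_i\Big|^2.$$

**No partition.** Let $\varsigma_i$ be a sign nearest to $u_i$, and put $\tau=\sum_i\omega_i|u_i-\varsigma_i|$. We have $1-\operatorname{Re}u_i^2\ge|u_i-\varsigma_i|^2$ and $|\sum_i\omega_i\varsigma_i|\ge1$. By Cauchy–Schwarz,

$$\phi\ge\tau^2+\max(1-\tau,0)^2\ge1/2.$$

**A partition exists.** Write its signs as $(-1)^{b_i}$ with $b_i\in\{0,1\}$. At $\lambda=\exp(\mathrm i\pi\sum_jb_jL^{-j})$, each $u_i$ is within $2\pi/L$ of its sign. There,

$$\phi\le3\Omega h(2\pi/L)^2<1/8.$$

The derivative of $\phi$ along the circle is at most $2^{\mathrm{poly}}$. So $\phi\le1/4$ on an arc of length $2^{-\mathrm{poly}}$.

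**The reduction.** Using binary expansions, choose a sequence $\nu_l$ of polynomial length that contains all numbers $2L^i$ and $L^i-L^j$ with $i>j$. Write $q[\nu]$ for the unknown with intended exponent $\nu$. Append to the blocks (15) the scalar block

$$\Omega\sum_i\big(1-q[2L^i]\big)+\Omega+2\sum_{i>j}\omega_i\omega_j\,q[L^i-L^j]-\frac12.$$

At the intended values, its real part is $\phi-1/2$.

If there is no partition, the intended values give $\operatorname{He}H\succeq0$. Lemma 4 then gives $\gamma^*\le1+2\epsilon$.

Suppose a partition exists and $\operatorname{He}H(q)\succeq-\delta I$. On the arc above, the scalar block differs from its intended value by at least $1/4-\delta$. For a sufficiently small $\delta=2^{-\mathrm{poly}}$, this contradicts Lemma 5. So Lemma 4 gives $\gamma^*\ge1+5\epsilon$.

An estimate of $\gamma^*$ to within $\epsilon$ separates the two cases. This proves part 2(b). □

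## C Proof of Theorem 2

The case $p=1$ is Theorem 1.

**Two objectives and equal information sets.** Discard the sensors that no agent reads. The channels are $A^l+U^lQV^l$ for $l=1,2$, with stable rational coefficients and unstructured $Q$.

Form (12) with $t=1$ and with both $Y$ and $Y'$ unstructured. This is a problem with two agents, one channel and $P_{22}=0$. It has a realization whose state matrix consists of six copies of $A$, and it satisfies Assumption 2 with parameter $\kappa^{O(1)}$.

The choice $Y=Y'=Q$ preserves the cost. Conversely, $Q=\bar Y$ increases neither the cost nor the order. So the two optimal values agree, and part 1 of Theorem 1 applies.

**Two objectives and unequal information sets.** Choose agents $a,b$ with $I_b\not\subseteq I_a$, and stop the proof of Lemma 4 after Step 3. Let $a$ and $b$ drive the first and second rows of the triangular unknown $Y$.

Give the input of the second column to a sensor in $I_b\setminus I_a$. Give copies of the input of the first column to a sensor in $I_a$ and a sensor in $I_b$. The matrices $Y$ that these agents can implement are exactly the lower triangular ones.

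**Three or more objectives.** Stop after Step 3 again. Let one agent, using one of its sensors, implement an unstructured $Y$.

Add a third channel equal to $t$ times the forbidden block of $Y$. It vanishes on the forward image. Cost at most two makes this block small, and the backward map sets it to zero. Any further channels are zero.

In the last two cases, apply Step 6 to each channel. The conclusions of Lemma 4 then hold, and Appendices B.3 and B.4 apply unchanged. □
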